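# A PRODUCT LAW FOR COMPRESSIVE SENSING ON RANDOM SUPPORTS WITH KRONECKER PRODUCTS OF ARBITRARY MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how a Kronecker product $A\otimes B$ performs on random supports in terms of the performance of its factors, which may be any matrices with nontrivial kernels. Let $\rho_A(p)$ be the expected null space constant of $A$ on a Bernoulli support of density $p$, or the constant of the worst single index if that is larger. We prove that $\rho_{A\otimes B}(r)$ equals $\max_{pq=r}\rho_A(p)\rho_B(q)$ up to a factor $O(\log^2 n)$, where $n$ is the number of columns of the product and $r\ge 1/n$. The factor becomes $O(\varepsilon^{-2})$ if the density may change by a factor $n^{\varepsilon}$. In particular, for any sequence of matrices with $N$ columns, the critical sparsity $N^{\alpha}$ for $\rho_A\to0$ becomes $N^{2\alpha}$ for the covariance sketch $X\mapsto AXA^*$. The proof rests on a converse to the usual coherence conditions. We apply the results to covariance matrices with random correlation graphs and arbitrary entries.

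***Index Terms*—** Compressive sensing, covariance sketching, Kronecker product, null space property, random supports

## 1. INTRODUCTION

Suppose that a zero-mean random vector in $\mathbb C^N$ with sparse covariance matrix $X$ is observed only through a matrix $A\in\mathbb C^{m\times N}$. The observations have covariance

$$Y=AXA^*,\qquad\text{that is,}\qquad \operatorname{vec}(Y)=(\overline A\otimes A)\operatorname{vec}(X). \tag{1}$$

Finding $X$ is therefore a compressive sensing (CS) problem with a Kronecker matrix [1, 2]. The standard CS decoder is *basis pursuit*,

$$\min\nolimits_z\|z\|_1\quad\text{subject to}\quad Az=Ax, \tag{2}$$

and its behavior on a given support depends on one number.

**Definition 1:** *The* null space constant *of $A$ on a set $S$ of column indices is*

$$\nu_A(S)=\max\{\|h_S\|_1:\ h\in\ker A,\ \|h\|_1\le1\}.$$

**Theorem 1** ([3, Thms. 4.4 and 4.14])**:** *Every $x$ supported on $S$ is the unique solution of (2) if and only if $\nu_A(S)<1/2$. In that case, for arbitrary $x$, every solution $\hat x$ of (2) satisfies*

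$$\|\hat x-x\|_1\le\frac{2}{1-2\nu_A(S)}\,\|x_{S^c}\|_1 .$$

The same number limits every other decoder. Suppose a decoder, which may even know $S$, estimates $x_S$ from $Ax$ with $\ell_1$-error at most $\eta\|x_{S^c}\|_1$ for all $x$. Comparing $x=0$ with $x\in\ker A$ shows that $\nu_A(S)\le\eta$.

In the worst case, a Kronecker product tolerates no more nonzero entries than its factors do [4, 5]. Kaplan, Pohl and Lee [1] therefore turned to random signals and asked how statistical guarantees pass from the factors to the product. They treated the matrices of [6], whose columns form a group and which have the statistical restricted isometry property (StRIP). They showed that this class is closed under Kronecker products, and they singled out the partial Fourier matrices given by difference sets.

Other work also concerns special classes of matrices. Bounds on the coherence and the spectral norm guarantee recovery for random supports with random signs [7, 8, 9], and such bounds pass to Kronecker products. Random binary sketches recover a fixed matrix with sparse rows and columns [2]. Recently, Chen et al. proved recovery of all signals on a random support for randomly subsampled bounded unitary matrices [10]. They also obtained the Gaussian phase transition, at a fixed ratio $m/N$, for matrices with a sufficiently flat row-space projection [11].

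These results leave two questions. If all we know is that $A$ handles random supports of size $k$, does $\overline A\otimes A$ handle size $k^2$? And can the product do substantially better than its factors suggest? We answer both, for recovery with a small null space constant, by proving

$$\rho_{A\otimes B}(r)\ \approx\ \max_{pq=r}\ \rho_A(p)\,\rho_B(q) \tag{3}$$

with the precision stated in the abstract. No normalization, incoherence, tightness or randomness of $A$ and $B$ is assumed. To our knowledge, neither direction of (3) was known for general matrices.

Sec. 2 shows that $\rho_A$ is approximately the value of a convex program. Sec. 3 evaluates this program on Kronecker products and proves (3). Sec. 4 returns to problem (1). Sec. 5 shows that some loss in (3) is unavoidable, and that the bare condition $\nu_A(S)<1/2$ obeys no such law.

## 2. NOTATIONS AND THE NULL SPACE PROFILE

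**General notations** Every sensing matrix has at least two columns and a nontrivial kernel. We write $e_j$ for the $j$-th unit vector. For a matrix, $\|\cdot\|_1$ is the sum of the moduli of its entries. The random set $S_p$ contains each column index independently with probability $p$. The set function $\nu_A$ is monotone and subadditive, and we put $\mu_A=\max_i\nu_A(\{i\})$.

**Definition 2:** *The* null space profile *of $A$ is*

$$\rho_A(p)=\max\{\mu_A,\ \mathbb E\,\nu_A(S_p)\},\qquad 0\le p\le 1 .$$

The profile is nondecreasing, and $\rho_{\overline A}=\rho_A$. Testing with one fixed kernel vector gives $p\le\rho_A(p)\le1$. Splitting $S_p$ at random into three parts gives

$$\rho_A(p)\le3\rho_A(p/3). \tag{4}$$

*Remark 1:* The term $\mu_A$ is needed because one bad column of $A$ is rarely hit, while it produces many bad columns of $A\otimes B$. Any guarantee $\nu_A(S_p)\le\eta$ with failure probability below $p$ already forces $\mu_A\le\eta$.

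Bounds on the profile give guarantees with high probability.

**Lemma 1:** *Let $S$ contain the indices independently, with arbitrary probabilities, and let $\nu=\nu_A(S)$. Then $\operatorname{Var}\nu\le\mu_A\mathbb E\nu$, and*

$$\mathbb P(\nu>\mathbb E\nu+t)\le\exp\big(-t^2/(2\mu_A)\big)\qquad\text{for all } t>0 .$$

*Proof:* Let $h$ attain $\nu_A(S)$. The difference $\nu_A(S)-\nu_A(S\setminus\{i\})$ lies in $[0,|h_i|]$ and vanishes for $i\notin S$. The squares of these differences thus sum to at most $\mu_A\nu$, and the Efron–Stein inequality [14, Thm. 3.1] gives the first claim.

Next, $\nu=\max_h\sum_i\delta_i|h_i|$, where $\delta$ is the indicator vector of $S$. This function of $\delta$ is convex and $\sqrt{\mu_A}$-Lipschitz, since $\|h\|_2^2\le\|h\|_\infty\|h\|_1\le\mu_A$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [14, Thm. 6.10]. ∎

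**A convex program** Let $\mathcal G_A$ be the set of all $N\times N$ matrices $G$ with $Gh=h$ for every $h\in\ker A$. These are exactly the matrices $I-WA$.

**Definition 3:** *For $0\le p\le1$ let*

$$\|G\|_{(p)}=\max_j\ \max\big\{\|Ge_j\|_\infty,\ \sqrt p\,\|Ge_j\|_2\big\},$$

$$\beta_A(p)=\min_{G\in\mathcal G_A}\|G\|_{(p)},\qquad \gamma_A(p)=\max\{p,\beta_A(p)\}.$$

Computing $\beta_A(p)$ is a second-order cone program of polynomial size. The norm $\|G\|_{(p)}$ is nondecreasing in $p$, and

$$\|I\|_{(p)}=1,\qquad \|G\|_{(pq)}\ge\sqrt q\,\|G\|_{(p)},\qquad \|G\otimes G'\|_{(pq)}\le\|G\|_{(p)}\|G'\|_{(q)} . \tag{5}$$

Hence $\gamma_A$ is nondecreasing and $\gamma_A(1)=1$. Moreover $\beta_A(0)=\mu_A$. Indeed, $h=Gh$ gives $\mu_A\le\|G\|_{(0)}$. Equality holds if the $i$-th row of $G$ is a Hahn–Banach extension of the functional $h\mapsto h_i$ on $\ker A\subset\ell_1$.

*Remark 2:* If $A$ has unit-norm columns and $W=A^*$, the two parts of $\|G\|_{(p)}$ measure the coherence and the mean square coherence of [9]. Optimizing over $W$ is an idea from the sensing dictionaries of [13] and from the verifiable worst-case conditions of Juditsky and Nemirovski [12], who use another column norm. The conditions of [12] cannot certify sparsity beyond order $\sqrt m$ when $m\le N/2$.

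On random supports, the optimized coherence condition turns out to be necessary as well as sufficient.

**Theorem 2:** *For every $A$ with $N$ columns and all $p,\varepsilon\in(0,1]$,*

$$\gamma_A(p)\le2\rho_A(p)\qquad\text{and}\qquad \rho_A(pN^{-\varepsilon})\le\frac{24}{\varepsilon}\,\gamma_A(p).$$

The second inequality uses the following estimate. Its passage from random signs to all signs is a standard comparison argument, and a Gaussian version appears in [10].

**Lemma 2:** *Let $S$ contain each $i$ independently with probability $p_i\le\theta$. Let $G\in\mathcal G_A$ and $b,v>0$ satisfy $|G_{ij}|\le b$ for all $i,j$ and $\sum_ip_i|G_{ij}|^2\le v^2$ for all $j$. Put $L=\ln(4N)$. Then for every $u>0$,*

$$\mathbb E\,\nu_A(S)\le\theta+\frac{5b}{u}\Big(L+\frac{v^2}{b^2}(\cosh u-1)\Big). \tag{6}$$

*In particular,*

$$\mathbb E\,\nu_A(S)\le\theta+10\max\{v\sqrt L,\ bL\}. \tag{7}$$

*Proof:* Let $\delta$ be the indicator vector of $S$, and let $h$ range over the $\ell_1$ unit ball of $\ker A$. This ball is invariant under multiplication by $e^{\mathrm i\phi}$, and $|z|$ is $\pi/2$ times the average of $|\operatorname{Re}(e^{\mathrm i\phi}z)|$ over $\phi$. Therefore

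$$\nu_A(S)\le\theta+\max_h\sum_i(\delta_i-p_i)|h_i|\le\theta+\frac\pi2\max_h\sum_i(\delta_i-p_i)|\operatorname{Re}h_i| .$$

Put $\sigma_i=\xi_i\delta_i$ with independent uniform signs $\xi_i$. By symmetrization, the last maximum has expectation at most $2\,\mathbb E\max_h\sum_i\sigma_i|\operatorname{Re}h_i|$. The contraction principle states that $\mathbb E\sup_{t\in T}\sum_i\xi_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\xi_it_i$ for bounded $T\subset\mathbb R^N$ (see [14, Sec. 11.3] for both tools). We apply it for fixed $\delta$ and use $\sigma^{\mathrm T}h=\sigma^{\mathrm T}Gh$ to get

$$\mathbb E\,\nu_A(S)\le\theta+\pi\,\mathbb E\max_h\operatorname{Re}(\sigma^{\mathrm T}h)\le\theta+\pi\,\mathbb E\|G^{\mathrm T}\sigma\|_\infty .$$

The last norm is at most $\sqrt2$ times the maximum of $4N$ real variables $Z=\sum_i\sigma_ig_i$, where $g$ is plus or minus the real or imaginary part of a column of $G$. Since $\cosh(ut)-1\le t^2(\cosh u-1)$ for $|t|\le1$,

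$$\mathbb E\,e^{uZ/b}=\prod_i\big(1+p_i(\cosh(ug_i/b)-1)\big)\le\exp\Big(\frac{v^2}{b^2}(\cosh u-1)\Big).$$

Jensen's inequality gives $\mathbb E\max Z\le(b/u)\ln\sum_Z\mathbb E\,e^{uZ/b}$. As $\pi\sqrt2<5$, this proves (6). For (7), take $u=\min\{1,b\sqrt L/v\}$ and use $\cosh u-1\le u^2$. ∎

*Proof of Theorem 2:* Apply (6) to $S_{pN^{-\varepsilon}}$ and a matrix $G$ attaining $b=\beta_A(p)$. We may take $\theta=p$, $v^2=b^2N^{-\varepsilon}$ and $u=\varepsilon\ln N$. Since $N\ge2$,

$$\mathbb E\,\nu_A(S_{pN^{-\varepsilon}})\le p+\frac{5b\,(\ln(4N)+1)}{\varepsilon\ln N}\le p+\frac{23\,b}{\varepsilon}.$$

Together with $\mu_A\le b$, this gives the second inequality.

For the first inequality, we have to construct a good $G$. Let $\sigma\in\{0,\pm1\}^N$ have support $S$. The functional $h\mapsto\sigma^{\mathrm T}h$ on $\ker A\subset\ell_1$ has norm at most $\nu_A(S)$. By the Hahn–Banach theorem there is a vector $f(\sigma)\in\mathbb C^N$ with

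$$\|f(\sigma)\|_\infty\le\nu_A(S),\qquad f(\sigma)^{\mathrm T}h=\sigma^{\mathrm T}h\quad\text{for all }h\in\ker A .$$

The map $f$ need not be linear. We keep only its linear part, as in the Rademacher projection of Banach space theory [15]. Let $\sigma$ have support $S=S_p$ and independent uniform signs, and set

$$G=p^{-1}\,\mathbb E\big[\sigma f(\sigma)^{\mathrm T}\big].$$

For $h\in\ker A$ we get $Gh=p^{-1}\mathbb E[\sigma\sigma^{\mathrm T}]h=h$, so $G\in\mathcal G_A$. By subadditivity and independence,

$$|G_{ij}|\le\mathbb E[\nu_A(S)\mid i\in S]\le\mu_A+\mathbb E\,\nu_A(S)\le2\rho_A(p).$$

The variables $\sigma_i/\sqrt p$ are orthonormal. Bessel's inequality and Lemma 1 therefore give

$$p\sum_i|G_{ij}|^2\le\mathbb E|f_j(\sigma)|^2\le\mathbb E\,\nu_A(S)^2\le2\rho_A(p)^2 .$$

Thus $\beta_A(p)\le2\rho_A(p)$. We already know that $p\le\rho_A(p)$. ∎

## 3. THE PROFILE OF KRONECKER MATRICES

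Let $A$ and $B$ have $N$ and $N'$ columns, and put $n=NN'$. For two functions on $(0,1]$ we write

$$(f\star g)(r)=\sup\{f(p)g(q):\ p,q\in(0,1],\ pq=r\}.$$

The next theorem is the main result.

**Theorem 3:** *For all $A$ and $B$ with nontrivial kernels, all $r\in[1/n,1]$ and all $\varepsilon\in(0,1]$,*

$$\rho_{A\otimes B}(rn^{-\varepsilon})\le\frac{C}{\varepsilon^2}\,(\rho_A\star\rho_B)(r), \tag{8}$$

$$(\rho_A\star\rho_B)(rn^{-\varepsilon})\le\frac{C}{\varepsilon^2}\,\rho_{A\otimes B}(r), \tag{9}$$

*with $C=3456$. In particular, $\rho_{A\otimes B}(r)$ and $(\rho_A\star\rho_B)(r)$ differ by a factor of at most $3C\ln^2n$.*

We first prove the corresponding statement for the convex program. As for Lovász's theta function [17], we build primal and dual solutions for the product from those of the factors. Plain tensor products are not enough here. The primal solution combines several densities in the manner of Smolyak's sparse grids [16], and the dual solution is a difference of two tensor products.

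**Proposition 1:** *For $p,q,\varepsilon\in(0,1]$ and $r\in[1/n,1]$, the following holds.*

*(a) $\gamma_{A\otimes B}(pq)\le3\max\{\gamma_A(p),\gamma_B(q)\}$, and $\mu_{A\otimes B}\le3\max\{\mu_A,\mu_B\}$.*

*(b) $\gamma_{A\otimes B}(rn^{-\varepsilon})\le(5/\varepsilon)\,(\gamma_A\star\gamma_B)(r)$.*

*(c) $\gamma_A(p)\gamma_B(q)\le3\,\gamma_{A\otimes B}(pq)$.*

*Proof:* (a) Let $G=I-WA$ and $G'=I-W'B$ attain $\beta_A(p)$ and $\beta_B(q)$. Then

$$G\otimes I+I\otimes G'-G\otimes G'=I-(W\otimes W')(A\otimes B) \tag{10}$$

belongs to $\mathcal G_{A\otimes B}$. By (5), each of its three terms has $\|\cdot\|_{(pq)}$-norm at most $\max\{\beta_A(p),\beta_B(q)\}$. Also $pq\le\gamma_A(p)$. The same argument with $p=q=0$ gives the bound on $\mu_{A\otimes B}$.

(b) Put $J=\lceil1/\varepsilon\rceil$ and $\tau=r^{1/J}$, so that $n^{-\varepsilon}\le\tau\le1$. For $1\le s\le J$, let $G_s=I-W_sA$ and $G'_s=I-W'_sB$ attain $\beta_A(\tau^s)$ and $\beta_B(\tau^s)$. For $s=0$ take $W_0=0$ and $W_0'=0$. Since $\gamma_A(1)=\gamma_B(1)=1$, we have

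$$\|G_s\|_{(\tau^s)}\le\gamma_A(\tau^s),\qquad\|G'_s\|_{(\tau^s)}\le\gamma_B(\tau^s)\qquad\text{for } 0\le s\le J .$$

Define

$$\Gamma=\sum_{s=0}^JG_s\otimes G'_{J-s}-\sum_{s=1}^JG_s\otimes G'_{J+1-s}$$

and expand all products. The identity has coefficient $(J+1)-J=1$. For $1\le s\le J$, each of $W_sA\otimes I$ and $I\otimes W'_sB$ occurs once in either sum and cancels. For $s=0$ these terms vanish. All remaining terms have the form $\pm(W_s\otimes W'_t)(A\otimes B)$. Hence $\Gamma\in\mathcal G_{A\otimes B}$.

Note that $rn^{-\varepsilon}\le\tau^{J+1}$. By (5) and monotonicity, the term with index $s$ in either sum has $\|\cdot\|_{(rn^{-\varepsilon})}$-norm at most

$$\gamma_A(\tau^s)\,\gamma_B(\tau^{J-s})\le(\gamma_A\star\gamma_B)(r).$$

There are $2J+1\le5/\varepsilon$ terms. Since also $r\le(\gamma_A\star\gamma_B)(r)$, claim (b) follows.

(c) Write $\beta=\beta_A(p)$, $\beta'=\beta_B(q)$ and $\beta''=\beta_{A\otimes B}(pq)$, and let $\Gamma$ attain $\beta''$. It fixes $e_1\otimes h$ for every $h\in\ker B$, so its leading $N'\times N'$ block lies in $\mathcal G_B$. Thus $\beta''\ge\beta_B(pq)$, and symmetrically $\beta''\ge\beta_A(pq)$. By (5),

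$$\sqrt p\,\beta'\le\beta'',\qquad\sqrt q\,\beta\le\beta'' . \tag{11}$$

Now $\beta$ is the $\|\cdot\|_{(p)}$-distance from $I$ to the subspace of all matrices $WA$. So there is a functional $G\mapsto\operatorname{tr}(GH)$ of norm at most one that vanishes on this subspace and equals $\beta$ at $I$. In other words, $AH=0$ and $\operatorname{tr}H=\beta$. The dual of a maximum of two norms is the infimal convolution of their duals, and therefore

$$H=U+V\qquad\text{with}\qquad\|U\|_1+p^{-1/2}\|V\|_{2,1}\le1 .$$

Here $\|V\|_{2,1}$ is the sum of the Euclidean norms of the rows of $V$. In particular, $|\operatorname{tr}V|\le\sqrt p$. Choose $H'=U'+V'$ in the same way for $B$ and $q$, and set

$$Z=U\otimes U'-V\otimes V' .$$

Since $AU=-AV$ and $BU'=-BV'$, we have $(A\otimes B)Z=0$, and hence $\Gamma Z=Z$. Both $\|\cdot\|_1$ and $\|\cdot\|_{2,1}$ are multiplicative under Kronecker products, so

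$$|\operatorname{tr}Z|=|\operatorname{tr}(\Gamma Z)|\le\beta''\Big(\|U\|_1\|U'\|_1+(pq)^{-1/2}\|V\|_{2,1}\|V'\|_{2,1}\Big)\le\beta'' .$$

On the other hand,

$$\operatorname{tr}Z=(\beta-\operatorname{tr}V)(\beta'-\operatorname{tr}V')-\operatorname{tr}V\operatorname{tr}V'=\beta\beta'-\beta\operatorname{tr}V'-\beta'\operatorname{tr}V .$$

With (11), this yields $\beta\beta'\le\beta''+\sqrt q\,\beta+\sqrt p\,\beta'\le3\beta''$. Finally, $\gamma_A(p)\gamma_B(q)$ is one of $pq$, $p\beta'$, $q\beta$ and $\beta\beta'$. By (11) and the last estimate, each is at most $3\gamma_{A\otimes B}(pq)$. ∎

*Proof of Theorem 3:* We use Theorem 2 and Proposition 1(b), both with $\varepsilon/2$:

$$\rho_{A\otimes B}(rn^{-\varepsilon})\le\frac{48}{\varepsilon}\gamma_{A\otimes B}(rn^{-\varepsilon/2})\le\frac{480}{\varepsilon^2}(\gamma_A\star\gamma_B)(r)\le\frac{1920}{\varepsilon^2}(\rho_A\star\rho_B)(r).$$

This proves (8).

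For (9), let $pq=rn^{-\varepsilon}$. Put $p_1=\min\{1,pN^\varepsilon\}$ and $q_1=\min\{1,q(N')^\varepsilon\}$, so that $p_1q_1\le r$. Then $\rho_A(p)\le(24/\varepsilon)\gamma_A(p_1)$. This follows from Theorem 2 if $p_1<1$ and is trivial if $p_1=1$. The same holds for $B$. By Proposition 1(c) and Theorem 2,

$$\rho_A(p)\rho_B(q)\le\frac{3\cdot24^2}{\varepsilon^2}\,\gamma_{A\otimes B}(r)\le\frac{3456}{\varepsilon^2}\,\rho_{A\otimes B}(r).$$

For the last claim take $\varepsilon=1/\ln n$, so that $n^{-\varepsilon}=1/e$. By (4), replacing $r$ by $r/e$ lowers each of the two functions by a factor of at most 3. ∎

For the matrix in (1), Theorem 2 and parts (a) and (c) of Proposition 1 give the following statement.

**Corollary 4:** *For every $A$ with $N$ columns and all $p,\varepsilon\in(0,1]$,*

$$\rho_{\overline A\otimes A}(p^2N^{-2\varepsilon})\le\frac{144}{\varepsilon}\rho_A(p),\qquad \rho_A(pN^{-\varepsilon})^2\le\frac{3456}{\varepsilon^2}\rho_{\overline A\otimes A}(p^2).$$

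Consider now a sequence of matrices $A_t$ with $N_t\to\infty$ columns. Call $a\le1$ *admissible* if $\rho_{A_t}(N_t^{a-1})\to0$. This density corresponds to supports of expected size $N_t^a$. The *sparsity exponent* of the sequence is the supremum of the admissible $a$, with $\sup\emptyset=-\infty$.

**Corollary 5:** *The sequences $(A_t)$ and $(\overline{A_t}\otimes A_t)$ have the same sparsity exponent.*

*Proof:* Put $p=N_t^{a-1}$ in Corollary 4. If $a$ is admissible for either sequence, then $a-\varepsilon$ is admissible for the other, for every $\varepsilon\in(0,1]$. ∎

The product has $N_t^2$ columns, so a critical sparsity $N_t^\alpha$ turns into $N_t^{2\alpha}$. The group structure and the near-optimal coherence required in [1] play no role in this squaring, and no choice of $A_t$ can beat it.

## 4. COVARIANCE SKETCHES WITH RECOVERY GUARANTEE

The support of a covariance matrix is symmetric, and its entries are constrained by positivity. We therefore randomize only the correlation graph and allow the entries to be chosen afterwards. The matrix $Y$ is assumed to be known exactly.

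We identify a graph with a symmetric set $E$ of off-diagonal positions and write $E^+$ for its part above the diagonal. The kernel of $H\mapsto AHA^*$ is invariant under $H\mapsto H^*$, so

$$\nu_{\overline A\otimes A}(E)\le2\,\nu_{\overline A\otimes A}(E^+). \tag{12}$$

The first statement needs no structure of $A$. It assumes known variances, as for a correlation matrix.

**Corollary 6:** *Let $0<k\le N$, $\varepsilon\in(0,1]$ and $\rho_A(k/N)\le\varepsilon/1728$. Let $E$ contain each pair independently with probability at most $k^2N^{-2-2\varepsilon}$. With probability at least $1-\exp(-1/(864\mu_A))$, the following holds for every covariance matrix $X$ with known diagonal part $D$ and off-diagonal support in $E$: basis pursuit recovers $X-D$ from $Y-ADA^*$.*

*Proof:* Corollary 4 and monotonicity give $\mathbb E\,\nu_{\overline A\otimes A}(E^+)\le1/12$. Apply Lemma 1 with $t=1/12$ and $\mu_{\overline A\otimes A}\le3\mu_A$. By (12), $\nu_{\overline A\otimes A}(E)\le1/3$ with the stated probability, and Theorem 1 applies. ∎

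*Remark 3:* If $\nu_A(S)\le\eta$ whenever $|S|\le k$, for an integer $1\le k\le N$, then $\nu_A(S)\le\eta(1+|S|/k)$ for all $S$. Hence $\rho_A(k/N)\le2\eta$. Corollary 6 thus covers every matrix that has the usual null space property with a sufficiently small constant.

When $\mu_A$ is small, the variances may be unknown and the graph inhomogeneous. There are two main examples.

- For unit-norm columns, $G=I-A^*A$ shows that $\mu_A$ is at most the coherence. So $\mu_A<m^{-1/2}$ for an equiangular tight frame (ETF) with $m\ge2$, and in particular for the difference-set matrices of [1].
- If the restricted isometry constant satisfies $\delta_{2k}(A)<1/3$, then $\|h_S\|_2\le\|h\|_1/(2\sqrt k)$ for $h\in\ker A$ and $|S|\le k$ [3, proof of Thm. 6.9]. So $\mu_A\le1/(2\sqrt k)$.

Consider the following model. The variables are *active* independently, with arbitrary probabilities not exceeding $1/10$ and summing to at most $K$. Given the active set, pairs of active variables are *linked* independently, again with arbitrary probabilities not exceeding $1/10$. The conditional expected number of links is at most $K$, and every conditional expected degree is at most $d\ge1$. Let $S$ consist of the links and the diagonal positions of the active variables.

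**Corollary 7:** *There is an absolute constant $c>0$ with the following property. If*

$$\mu_A^4\,K\ln N\le c\qquad\text{and}\qquad\mu_A^2\,(d+\ln N)\ln N\le c,$$

*then with probability at least $1-2e^{-c/\mu_A}$, basis pursuit applied to (1) satisfies $\|\hat X-X\|_1\le10\|X_{S^c}\|_1$ for all $X$.*

*Proof:* Take $G\in\mathcal G_A$ with entries bounded by $\mu=\mu_A$, and form the matrix (10) from $\overline G$ and $G$. View each of its columns as an $N\times N$ array. In each of the first two terms of (10), this array is supported on one row or one column and has entries bounded by $\mu$. In the third term its entries are bounded by $\mu^2$.

So (7) applies with $\theta=1/10$, $b=3\mu$ and $v=2\mu\sqrt d+\mu^2\sqrt K$. It applies both to the diagonal part of $S$ and, given the active set, to the part above the diagonal. For small $c$, both expectations are at most $1/10+1/60$. By Lemma 1, both null space constants are at most $2/15$ with the stated probability. Then (12) gives $\nu_{\overline A\otimes A}(S)\le2/5$, and Theorem 1 applies. ∎

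Subject to the second condition, $\delta_{2k}(A)<1/3$ thus allows $K$ of order $k^2/\ln N$, and difference sets allow $K$ of order $m^2/\ln N$. For ETFs we can also let all $N$ variances be unknown and nonzero.

**Corollary 8:** *There is an absolute constant $C_1$ with the following property. Let $A\in\mathbb C^{m\times N}$ be a unit-norm ETF, and let $E$ contain each pair independently with probability $K/N^2>0$. If $m^2\ge C_1(K+N)\ln N$, then with probability at least $1-1/N$, every covariance matrix $X$ with off-diagonal support in $E$ is the unique solution of*

$$\min\nolimits_Z\ \sum\nolimits_{i\ne j}|Z_{ij}|\quad\text{subject to}\quad AZA^*=AXA^* .$$

*Proof:* Let $a_i$ be the columns of $A$, and let $\omega$ be the common modulus of their inner products, so $\omega^2<1/m\le1/2$. The Gram matrix of the matrices $a_la_l^*$ is $(1-\omega^2)I+\omega^2\mathbf 1\mathbf 1^{\mathrm T}\succeq I/2$. Let $P$ be the orthogonal projection onto their span. For $i\neq j$,

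$$\|P(a_ia_j^*)\|_F^2\le2\sum_l|a_l^*a_i|^2|a_j^*a_l|^2\le2(2\omega^2+N\omega^4)\le6N/m^2 .$$

Let $B$ have the vectorized matrices $(I-P)(a_ia_j^*)$, $i\ne j$, as columns. The program is basis pursuit with $B$ for the off-diagonal part of $X$. This part determines the diagonal, because the $a_la_l^*$ are linearly independent. We may assume that $B$ has a nontrivial kernel.

The entries of $G=I-B^*B$ are bounded by $b=m^{-1/2}+6N/m^2$. Since $\|B\|\le\|A\|^2=N/m$, its columns have Euclidean norm at most $2N/m$. So (7) applies to $E^+$ with $\theta=K/N^2$ and $v=2\sqrt K/m$. The hypothesis and $m<N$ make $\theta$, $v\sqrt{\ln N}$ and $b\ln N$ all $O(C_1^{-1/4})$.

For large $C_1$ we obtain $\mathbb E\,\nu_B(E^+)\le1/12$. As $\mu_B\le b$, Lemma 1 gives $\nu_B(E^+)\le1/6$ with probability at least $1-1/N$. Inequality (12) holds for $B$ by the same symmetry, so $\nu_B(E)\le1/3$. ∎

For instance, the Singer difference sets [18] with $N=q^3+q^2+q+1$ and $m=q^2+q+1$, for large prime powers $q$, allow an average of order $N^{1/3}/\ln N$ correlations per variable.

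*Remark 4:* The scaling $m^2\sim K\ln N$ is the one proposed in [1], where the guarantee is uniqueness among sparse vectors. Inserting $m^2$ rows and the parameter $\eta/2$ into [1, Thm. 2] gives $m^{\eta}$ in the exponent of the failure probability, whereas [1, Eq. (5)] has $m^{2\eta}$. Corollaries 7 and 8 do not use that estimate.

## 5. EXAMPLES AND LIMITS

*Example 1 (difference sets):* Let $\Phi$ be any matrix with $n$ columns and at most $M\le n/16$ rows, and let $G$ attain $\beta=\beta_\Phi(K/n)$, where $0<K\le n$. Since $I-G$ has rank at most $M$,

$$n(1-\beta)\le|\operatorname{tr}(I-G)|\le\sqrt M\,\|I-G\|_F\le\sqrt{Mn}\,\big(1+\beta\sqrt{n/K}\big).$$

Hence $\beta\ge\frac38\min\{1,\sqrt{K/M}\}$.

Now let $A$ be a unit-norm ETF with $m\le N/4$. Then $\Phi=\overline A\otimes A$ is a unit-norm tight frame with coherence at most $m^{-1/2}$. The choice $G=I-\Phi^*\Phi$ gives $\beta_\Phi(K/N^2)\le\sqrt K/m$ for $m\le K\le m^2$. In this range, no matrix of the same size has a value of $\beta$ smaller by more than a factor $8/3$, with or without Kronecker structure. This agrees with the experiments of [1], where the difference-set product performed almost as well as unstructured random matrices.

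*Example 2 (a loss is necessary):* Let $s\ge2$ and $N\ge s^{4s}$. Let $A$ be real, with kernel spanned by the indicator vector $w$ of $\{1,\dots,s\}$. Then

$$\rho_A(p)=\max\{p,1/s\},\qquad(\rho_A\star\rho_A)(s^{-2})=1/s,\qquad\gamma_{A\otimes A}(s^{-2})\le6/s,$$

where the last bound follows from Proposition 1(a) and Theorem 2.

Put $n=N^2$ and $\varepsilon=1/(4s)$, so that $s^{-2}n^{-\varepsilon}\ge N^{-1/s}$. The $N$ kernel vectors $w\otimes e_j$ of $A\otimes A$ have disjoint supports. At density $N^{-1/s}$, each of these supports lies inside the random set with probability $1/N$. The null space constant therefore equals one with probability at least $1-1/e$, and

$$\rho_{A\otimes A}(s^{-2}n^{-\varepsilon})>\frac12=\frac1{8\varepsilon}\cdot\frac1s .$$

So the factor $1/\varepsilon$ in Theorem 2 and in the first inequality of Corollary 4 has the right order. The best factor in (8) lies between the orders $1/\varepsilon$ and $1/\varepsilon^2$, and we have not determined it.

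Finally, keep $s$ fixed and let $N\to\infty$. With probability tending to one, basis pursuit with $A$ recovers all vectors on $S_p$ whenever $p\to0$. For $A\otimes A$ this already fails with constant probability at density $N^{-1/s}$. Corollary 5 would therefore be false if $\rho\to0$ were replaced by exact recovery with probability tending to one.

## 6. REFERENCES

[1] A. Kaplan, V. Pohl, and D. G. Lee, "On compressive sensing of sparse covariance matrices using deterministic sensing matrices," in *Proc. IEEE ICASSP*, 2018.

[2] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1373–1388, 2015.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] S. Jokar and V. Mehrmann, "Sparse solutions to underdetermined Kronecker product systems," *Linear Algebra Appl.*, vol. 431, pp. 2437–2447, 2009.

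[5] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, no. 2, pp. 494–504, 2012.

[6] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 358–374, 2010.

[7] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[8] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, pp. 2145–2177, 2009.

[9] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, pp. 4440–4450, 2015.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

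[11] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[12] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, pp. 57–88, 2011.

[13] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 5, pp. 1994–2002, 2008.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[15] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, pp. 375–392, 1982.

[16] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Math. Dokl.*, vol. 4, pp. 240–243, 1963.

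[17] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[18] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.
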